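# The limits of strong duality in monopoly pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Daskalakis, Deckelbaum, and Tzamos (2017) and Kleiner and Manelli (2019) show that the transport dual of the multi-good monopoly problem has a solution when the density of valuations on $[0,1]^N$ has a bounded derivative. We show that with two or more goods, whose valuations may be correlated, no modulus of continuity weaker than Lipschitz is enough. This follows from matching upper and lower bounds on the revenue gained by relaxing the feasibility constraint. We also show that Lipschitz continuity near the upper faces of the cube suffices, and that for every density a feasible dual has no gap.

&nbsp;

Duality is the main tool for proving that a mechanism for selling several goods is optimal: one exhibits a transport plan whose cost equals the mechanism's revenue. Daskalakis, Deckelbaum, and Tzamos (2017), henceforth DDT, prove that such a plan exists if the density of valuations is differentiable with bounded derivative. Kleiner and Manelli (2019), henceforth KM, obtain this from linear programming, and Backhoff-Veraguas and Pammer (2022) from weak transport. All three proofs start by representing revenue with a finite signed measure, which is where the derivative enters. The seller's problem and its dual make sense without that representation, so one might expect the assumption to be a mere convenience.

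We show that it is not. With two or more goods, for every modulus of continuity weaker than Lipschitz there is a positive density, with that modulus up to a constant, whose dual has no solution. One such density is differentiable everywhere and Hölder continuous of every order below one. Selling the goods separately at a common price is optimal for it. Yet no transport plan certifies this, even one of infinite mass, and neither does any integrable field of virtual values.

Our route is the estimate on which KM's proof rests: relaxing the feasibility constraint by $\varepsilon$ raises revenue by $O(\varepsilon)$. We find the worst-case order of this gain for every modulus $\omega$. With two or more goods it is $\varepsilon^{3/4}\omega(\sqrt\varepsilon)^{1/2}$. This equals $\varepsilon^{3/4}$ for bounded densities and $\varepsilon^{(3+\alpha)/4}$ for $\alpha$-Hölder densities, and it is linear only in the Lipschitz case. Below we set up the programs, collect two known tools, prove the upper bound (Theorem 1) and the lower bound (Theorem 2), rule out finite duality gaps (Theorem 3), and end with remarks.

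**First**, we describe the two programs, in KM's notation. The buyer's valuations $x\in X=[0,1]^N$ have a density $f$, for now arbitrary. Let $\mathcal U$ be the cone of continuous, convex, non-decreasing functions $u$ on $X$ with $u(\mathbf 0)=0$. Put
$$Au(x,y)=u(x)-u(y),\qquad b(x,y)=\|x-y\|_1 .$$
A mechanism is identified with the buyer's utility, a function $u\in\mathcal U$ with $Au\le b$ (Rochet 1987). The constraint says that the probabilities of trade $\partial_ju$ are at most one. Payments and revenue are
$$T_u(x)=x\cdot\nabla u(x)-u(x),\qquad R_f(u)=\int_X T_u\,f\,dx .$$
Convexity gives $T_u\ge0$ for every $u\in\mathcal U$. Hence $R_f:\mathcal U\to[0,\infty]$ is well defined, additive and positively homogeneous. We also use the formula for $R_f(u)$ when $f$ is any bounded measurable function and $u$ is any Lipschitz function.

For $\varepsilon\ge0$ define
$$F(b+\varepsilon)=\{u\in\mathcal U: Au\le b+\varepsilon\},\qquad V(b+\varepsilon)=\sup_{u\in F(b+\varepsilon)}R_f(u),$$
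$$\Delta(\varepsilon)=V(b+\varepsilon)-V(b).$$
The value of the primal is $V(b)\le N$. It is attained, because $F(b)$ is compact in the sup norm $\|\cdot\|$ and the gradients of uniformly convergent convex functions converge almost everywhere (Rockafellar 1970, Theorem 24.5).

A *plan* is a finite positive Borel measure $\gamma$ on $X\times X$, and $\|\gamma\|$ is its mass. The dual is
$$\inf_\gamma\ \langle\gamma,b\rangle\quad\text{s.t.}\quad \langle\gamma,Au\rangle\ge R_f(u)\ \text{ for all }u\in\mathcal U. \tag{1}$$
A *certificate* is a feasible plan with $\langle\gamma,b\rangle=V(b)$. One exists exactly when there is no gap and the dual has a solution.

For Lipschitz $g$ and $u$, integration by parts gives
$$R_g(u)=\sum_j\int_{\{x_j=1\}}u\,g-\int_Xu\,Lg,\qquad Lg=x\cdot\nabla g+(N+1)g. \tag{2}$$
So if $f$ has a bounded derivative, then $R_f(u)=\langle\mu,u\rangle$ for a signed measure $\mu$, and (1) is the dual of DDT and KM.

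**Second**, we record two tools. The first is established in the proof of KM's lemma and does not involve $f$.

**Lemma 1 (KM).** *If $v\in F(b+\varepsilon)$, then $u(x)=\min_{z\in X}\{v(z)+\|x-z\|_1\}$ belongs to $F(b)$, and $0\le v-u\le\varepsilon$.*

The second is a form of the subdifferentiability criterion of Gretsky, Ostroy, and Zame (2002). We include a proof because $R_f$ need not be represented by a measure.

**Lemma 2.** *The value of the dual is $\inf_{\varepsilon>0}V(b+\varepsilon)$. A certificate of mass at most $m$ exists if and only if $\Delta(\varepsilon)\le m\varepsilon$ for all $\varepsilon\in(0,1]$.*

*Proof of Lemma 2.* Every feasible plan satisfies
$$V(b+\varepsilon)\le\langle\gamma,b\rangle+\varepsilon\|\gamma\|. \tag{3}$$
Suppose $\varepsilon>0$ and $V(b+\varepsilon)<\infty$. Each $u\in\mathcal U$ has a positive multiple in $F(b+\varepsilon)$, so $R_f$ is finite on $\mathcal U$. At $u=0$ the slack $b+\varepsilon-Au$ is interior to the positive cone of $C(X\times X)$. The multiplier theorem for concave programs with finite value and such an interior point (Luenberger 1969, Theorem 1, page 217) gives a plan $\gamma_\varepsilon$ with
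$$\sup_{u\in\mathcal U}\{R_f(u)+\langle\gamma_\varepsilon,b+\varepsilon-Au\rangle\}=V(b+\varepsilon).$$
By homogeneity, $\gamma_\varepsilon$ is feasible and satisfies (3) with equality. This proves the first claim.

The "only if" part of the second claim follows from (3). Conversely, suppose $\Delta(\varepsilon)\le m\varepsilon$. Since $\langle\gamma_\varepsilon,b\rangle\ge V(b)$, we get $\|\gamma_\varepsilon\|\le m$ and $\langle\gamma_\varepsilon,b\rangle\le V(b)+m\varepsilon$. Any weak* limit point as $\varepsilon\to0$ is a certificate. $\square$

**Third**, we prove the upper bound. A *modulus* is a concave, non-decreasing function $\omega:(0,\infty)\to(0,\infty)$. A function $g$ *has modulus* $\omega$ if $|g(x)-g(y)|\le\omega(\|x-y\|_1)$ for $x\ne y$. Constant moduli are allowed, so bounded discontinuous densities are covered. The ratio $\omega(r)/r$ is continuous and non-increasing. Write
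$$\Lambda(\varepsilon)=\frac{\omega(\sqrt\varepsilon)}{\sqrt\varepsilon},\qquad X_\tau=\{x\in X:\max_jx_j\ge1-\tau\}.$$

**Theorem 1.** *Let $0<\tau<1$. Suppose that on $X_\tau$ the density is at most $M$ and has modulus $\omega$. Then for $0<\varepsilon\le1$,*
$$\Delta(\varepsilon)\le20N^2\varepsilon\left(\frac1\tau+M+\sqrt{\Lambda(\varepsilon)}\right).$$
*In particular, there is no gap if $f$ is bounded on $X_\tau$, and a certificate exists if $f$ is Lipschitz on $X_\tau$.*

The idea is to scale the mechanism down before applying Lemma 1, so that KM's correction acts only on a thin layer.

*Proof of Theorem 1.* Write $\Lambda=\Lambda(\varepsilon)$ and $t=\min\{\tau,\Lambda^{-1/2}\}$. Then $1/t\le1/\tau+\sqrt\Lambda$ and $t\Lambda\le\sqrt\Lambda$. Let $\bar u\in F(b+\varepsilon)$. As $x_j$ goes from $1-t$ to $1$, the function $\bar u$ rises by at most $t+\varepsilon$. By convexity,
$$\partial_j\bar u\le1+\varepsilon/t\quad\text{where }x_j\le1-t. \tag{4}$$
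If $t<\varepsilon$, the bound follows from
$$R_f(\bar u)\le\sum_j\int\partial_j\bar u\,f\le N(1+\varepsilon/t)+NM(t+\varepsilon)\le2N\varepsilon(1/t+M).$$

Assume now that $\varepsilon\le t$. Let $v=\bar u/(1+\varepsilon/t)\in F(b+\varepsilon)$, and let $u$ be given by Lemma 1. Since $v\ge u$,
$$R_f(v)-R_f(u)\le\sum_j\int_Xx_jf\,\partial_j(v-u)\,dx. \tag{5}$$
Fix $j$ and $x_{-j}$, and regard $u$, $v$ and $g=x_jf$ as functions of $s=x_j$. Put
$$e(s)=\int_0^s(v'-1)_+,\qquad w=v-e-u .$$
The set where $v'>1$ is an interval, and by (4) it lies in $[1-t,1]$. Hence $e(1)\le\varepsilon$, $\int ge'\le M\varepsilon$ and $|w|\le\varepsilon$. It remains to bound $\int gw'$, and there are two cases.

Suppose $x_i\le1-t$ for all $i\ne j$. For any $z\in X$, monotonicity and (4) give
$$v(z_j,x_{-j})\le v(z_j,z_{-j}\wedge x_{-j})+\|z_{-j}-x_{-j}\|_1\le v(z)+\|z_{-j}-x_{-j}\|_1 .$$
So the minimum defining $u$ may be taken along the line. Thus $u(s)=\min_r\{v(r)+|s-r|\}=v(s)-e(s)$, and $w=0$.

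Otherwise the whole line lies in $X_\tau$. Divide it into $n=\lceil\varepsilon^{-1/2}\rceil\le2\varepsilon^{-1/2}$ equal intervals $I$. The function $w'=\min\{v',1\}-u'$ has variation at most $2$, so
$$\int_0^1|w'|\le\sum_I\left(\Big|\int_Iw'\Big|+\frac1n\operatorname{osc}_Iw'\right)\le2n\varepsilon+\frac2n\le6\sqrt\varepsilon. \tag{6}$$
On each $I$ the oscillation of $g$ is at most $\eta=(\Lambda+M)\sqrt\varepsilon$. Its piecewise linear interpolant $\hat g$ therefore satisfies $|g-\hat g|\le\eta$ and $|\hat g'|\le n\eta$. Also $\hat g(0)=0$ and $0\le\hat g(1)\le M$. Integrating $\hat gw'$ by parts and using (6),
$$\int gw'=\int\hat gw'+\int(g-\hat g)w'\le\varepsilon(M+n\eta)+6\eta\sqrt\varepsilon\le\varepsilon(9M+8\Lambda).$$

The points $x_{-j}$ in the second case have measure at most $\min\{1,Nt\}$. Thus (5) gives $R_f(v)\le V(b)+N\varepsilon(10M+8N\sqrt\Lambda)$. Multiplying by $1+\varepsilon/t\le2$ and using $V(b)\le N$,
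$$R_f(\bar u)\le V(b)+N\varepsilon/t+20NM\varepsilon+16N^2\varepsilon\sqrt\Lambda .$$
This proves the bound. The last assertions follow from Lemma 2, with a constant and a linear modulus respectively. $\square$

**Fourth**, we prove our main result: the order in Theorem 1 cannot be improved for any modulus.

**Theorem 2.** *For each $N\ge2$ there are constants $c,C>0$ with the following property. For every modulus $\omega$ with $\omega(1)=1$ there is a density $f$ on $X$ such that:*

*(a) $c\le f\le C$, $f$ has modulus $C\omega$, and $f$ is $C^\infty$ on $\{x_1<1\}$.*

*(b) Selling the goods separately at a common price is optimal.*

*(c) For all $0<\varepsilon\le1$,*
$$c\,\varepsilon\sqrt{\Lambda(\varepsilon)}\le\Delta(\varepsilon)\le C\,\varepsilon\sqrt{\Lambda(\varepsilon)}.$$

*If $\omega(r)/r\to\infty$ as $r\to0$, then there is no gap but the dual has no solution. In that case, moreover:*

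*(d) No positive Borel measure $\gamma$ on $X\times X$, finite or not, satisfies both $\int b\,d\gamma\le V(b)$ and $\int Au\,d\gamma\ge R_f(u)$ for all Lipschitz $u\in\mathcal U$.*

*(e) No field $\Phi\in L^1(X;\mathbb R^N)$ satisfies both $\sum_j\int(\Phi_j)_+\le V(b)$ and $\int\Phi\cdot\nabla u\ge R_f(u)$ for all Lipschitz $u\in\mathcal U$.*

We start from a smooth density under which the seller is indifferent among an interval of prices. We then add oscillations in layers that approach the face $x_1=1$. These affect revenue only through the curvature of $u$ in $x_1$. A feasible mechanism can have such curvature only by withholding good 1 from many types, which costs more than it gains. A slightly infeasible mechanism can instead let its slope exceed one.

The next lemma supplies the smooth density. We prove it after the theorem.

**Lemma 3.** *There are $\rho\in(0,1/2)$, $\kappa>0$, a strictly positive density $f_0\in C^\infty(X)$, and smooth non-negative functions $\Psi_1,\dots,\Psi_N,\pi$ such that, for all Lipschitz $u$,*
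$$R_{f_0}(u)=\int_X\Psi\cdot\nabla u-\int_X\pi u .$$
*Here $\Psi_j=0$ where $x_j\le\rho$, $\Psi_j\ge\kappa$ where $x_j\ge1/2$, and $\pi=0$ outside $[0,\rho/2]^N$.*

*Proof of Theorem 2.* Fix $\beta\in C_c^\infty((1/2,1))$ with $\int\beta=1$. Fix a non-zero $\zeta\in C_c^\infty((\rho/2,\rho))$ with $0\le\zeta\le1$, and put $Z(x)=\prod_{j\ge2}\zeta(x_j)$. These choices do not depend on $\omega$. Hence all constants below, including those in $O(\cdot)$, depend only on $N$.

*The density.* Let $\mathcal K$ be the set of integers $k\ge2$ for which $\omega(r)/r=4^k$ has a solution $r\in(0,1]$. For $k\in\mathcal K$, let $\delta_k$ be the largest solution and let $t_k=2^{-k}$. The $\delta_k$ decrease, and therefore
$$\delta_k=t_k^2\,\omega(\delta_k)\le t_k^2,\qquad \delta_l\le\delta_k/4\quad\text{for }l>k. \tag{7}$$
Define
$$\chi_k(x)=-\delta_k\,\beta\!\left(\frac{1-x_1}{t_k}\right)Z(x)\sin\frac{x_2}{\delta_k},\qquad h_k=\partial_{11}\chi_k,$$
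$$h=\sum_{k\in\mathcal K}h_k,\qquad f=f_0+ah,$$
where $a>0$ is a small constant. Each $\chi_k$ is compactly supported in the interior of $X$, inside the layer $t_k/2<1-x_1<t_k$. The layers are disjoint and lie in $\{x_1>3/4\}$.

We have $\int h_k=0$. By (7), $|h_k|\le C\omega(\delta_k)\le C$ and $|\nabla h_k|\le C\omega(\delta_k)/\delta_k$. So for $r=\|x-y\|_1>0$,
$$|h_k(x)-h_k(y)|\le C\omega(\delta_k)\min\{1,r/\delta_k\}\le C\omega(r).$$
At most two terms contribute to $h(x)-h(y)$. The function $f_0$ is Lipschitz, and $r\le N\omega(r)$ for $r\le N$. Thus for small $a$ the function $f$ is a density satisfying (a).

Let $m_k=x\cdot\nabla\chi_k+(N-1)\chi_k$. It is supported in the $k$th layer, where by (7)
$$m_k(x)=-x_2\,\beta\!\left(\frac{1-x_1}{t_k}\right)Z(x)\cos\frac{x_2}{\delta_k}+O(t_k). \tag{8}$$
Since $\partial_{11}(x\cdot\nabla\chi_k)=x\cdot\nabla h_k+2h_k$, we have $Lh_k=\partial_{11}m_k$. By (2) and dominated convergence, every Lipschitz $u$ satisfies
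$$R_h(u)=-\sum_{k\in\mathcal K}\int_Xu\,\partial_{11}m_k . \tag{9}$$

*Optimal mechanisms.* Let $u\in F(b)$. On each line parallel to the first axis, $\partial_{11}u$ is a positive measure. Its mass on $(3/4,1)$ is at most $1-\partial_1u(x)$ for almost every $x_1\in[1/2,3/4]$. The $m_k$ are uniformly bounded and have disjoint supports. Integrating (9) by parts twice in $x_1$ therefore gives
$$|R_h(u)|\le C\int_{\{x_1\ge1/2\}}(1-\partial_1u)\,dx. \tag{10}$$
Fix $a$ so small that also $aC\le\kappa$ for this constant $C$.

Suppose $u_0\in F(b)$ vanishes on $[0,\rho/2]^N$ and has $\partial_ju_0=1$ wherever $x_j>\rho$, for each $j$. Then $R_h(u_0)=0$ by (10). For every $u\in F(b)$, Lemma 3 and (10) give
$$R_f(u_0)-R_f(u)=\sum_j\int\Psi_j(1-\partial_ju)+\int\pi u-aR_h(u)\ge0 .$$
So every such $u_0$ is optimal, and $V(b)=\sum_j\int\Psi_j\ge\kappa/2$. The choice $\sum_j(x_j-\rho)_+$ proves (b).

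From now on we use another optimal mechanism,
$$u_0(x)=\sum_j\phi(x_j).$$
Here $\phi$ is the $C^1$ function with $\phi=0$ on $[0,\rho/2]$, $\phi''=2/\rho$ on $(\rho/2,\rho)$, and $\phi'=1$ on $[\rho,1]$.

*Nearly feasible mechanisms.* For $k\in\mathcal K$ put
$$\xi_k(x_1)=\frac{(x_1-1+t_k)_+}{t_k},\qquad s_k(x_2)=2+\zeta(x_2)\cos\frac{x_2}{\delta_k},\qquad w_k=\xi_k^2\,s_k .$$
Then $0\le\xi_k\le1$, $1\le s_k\le3$, $|s_k'|\le C/\delta_k$ and $|s_k''|\le C/\delta_k^2$. We claim that for some constant $\theta_0\in(0,1/3]$,
$$u_0+\theta w_k\in F(b+3\theta)\quad\text{whenever }0<\theta\le\theta_0\delta_k^2. \tag{11}$$

Since $0\le w_k\le3$ and $w_k(\mathbf 0)=0$, it suffices to show that $\phi(x_2)+\theta w_k$ is convex and non-decreasing. This function has a Lipschitz gradient, so we may check its gradient and Hessian almost everywhere. Where $x_1<1-t_k$ or $x_2\notin\operatorname{supp}\zeta$, the gradient is non-negative and the Hessian is diagonal and non-negative.

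Elsewhere, $\phi'(x_2)$ is bounded below by a positive constant while $\theta|s_k'|\le C\theta_0$. The gradient is thus non-negative for small $\theta_0$. The Hessian in $(x_1,x_2)$ is
$$\begin{pmatrix}2\theta s_k/t_k^2&2\theta\xi_ks_k'/t_k\\[2pt] 2\theta\xi_ks_k'/t_k&2/\rho+\theta\xi_k^2s_k''\end{pmatrix}.$$
Its first entry is positive, and its determinant is that entry times
$$\frac2\rho+\theta\xi_k^2\left(s_k''-\frac{2(s_k')^2}{s_k}\right)\ge\frac2\rho-C\theta_0 .$$
This is positive for small $\theta_0$, which proves (11).

*Their revenue.* By (2), $R_{f_0}(w_k)=O(1)$. Next, $\partial_{11}w_k$ equals $2s_k/t_k^2$ on the layers $l\ge k$ and vanishes on the others. By (8) and (9),
$$R_h(w_k)=\sum_{l\in\mathcal K,\ l\ge k}\frac{2t_l}{t_k^2}\left(\int x_2\,Z\,s_k(x_2)\cos\frac{x_2}{\delta_l}\,dx_{-1}+O(t_l)\right).$$
Expand
$$s_k(x_2)\cos\frac{x_2}{\delta_l}=2\cos\frac{x_2}{\delta_l}+\frac{\zeta(x_2)}2\cos\Big(\frac{x_2}{\delta_l}+\frac{x_2}{\delta_k}\Big)+\frac{\zeta(x_2)}2\cos\Big(\frac{x_2}{\delta_l}-\frac{x_2}{\delta_k}\Big).$$
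When $l=k$ the last term is $\zeta(x_2)/2$. By (7), every other term has frequency at least $1/\delta_k$. One integration by parts in $x_2$ shows that each such term contributes $O(\delta_k)$ to the integral. Since $\sum_{l\ge k}t_l\le2t_k$, we obtain
$$R_f(w_k)=\frac{aB}{t_k}+O(1),\qquad B=\int x_2\,\zeta(x_2)\,Z\,dx_{-1}>0. \tag{12}$$

*Proof of (c).* We have $\Lambda(\varepsilon)\ge1$, so the upper bound follows from (a) and Theorem 1.

For the lower bound, use (12) to fix a constant $k_0\ge2$ such that $R_f(w_k)\ge aB2^{k-1}$ for all $k\in\mathcal K$ with $k\ge k_0$. Given $\varepsilon$, let $k$ be the largest integer with $4^k\le\Lambda(\varepsilon)$. If $k\ge k_0$, the intermediate value theorem gives $k\in\mathcal K$ and $\delta_k\ge\sqrt\varepsilon$. We may then take $\theta=\theta_0\varepsilon$ in (11), and
$$\Delta(\varepsilon)\ge\theta R_f(w_k)\ge\tfrac14aB\theta_0\,\varepsilon\sqrt{\Lambda(\varepsilon)}.$$
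If $k<k_0$, then $\sqrt{\Lambda(\varepsilon)}\le2^{k_0}$. In this case $(1+\varepsilon/N)u_0\in F(b+\varepsilon)$ gives $\Delta(\varepsilon)\ge\varepsilon\kappa/(2N)$. This proves (c).

Now suppose $\omega(r)/r\to\infty$. By (c), $\Delta(\varepsilon)\to0$ and $\Delta(\varepsilon)/\varepsilon\to\infty$. By Lemma 2 there is no gap and no dual solution.

*Proof of (d) and (e).* Under the same assumption, $\mathcal K$ contains every $k\ge2$, and $t_kR_f(w_k)\to aB>0$ by (12).

Suppose $\gamma$ is as in (d). Then $V(b)\le\int Au_0\,d\gamma\le\int b\,d\gamma\le V(b)$, so $Au_0=b$ for $\gamma$-almost every $(x,y)$. For such a pair, $\phi(x_2)-\phi(y_2)=|x_2-y_2|$. Hence either $x_2=y_2$ or both are at least $\rho$. In both cases $s_k(x_2)=s_k(y_2)$, and so $t_k|Aw_k|\le6\min\{b,t_k\}$. Applying the constraint to $u_0+\theta w_k$ from (11) gives
$$t_kR_f(w_k)\le t_k\int Aw_k\,d\gamma\le6\int\min\{b,t_k\}\,d\gamma .$$
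The right side tends to zero by dominated convergence, a contradiction.

Suppose $\Phi$ is as in (e). Testing with $u_0$ gives $\int\Phi\cdot\nabla u_0=V(b)$ and $\Phi_2\,\phi'(x_2)=(\Phi_2)_+$ almost everywhere. So $\Phi_2=0$ almost everywhere on $\{\rho/2<x_2<\rho\}$, a set that contains the support of $\partial_2w_k$. Testing with $u_0+\theta w_k$ gives
$$t_kR_f(w_k)\le t_k\int\Phi_1\,\partial_1w_k\le6\int_{\{x_1>1-t_k\}}|\Phi_1|\to0,$$
again a contradiction. $\square$

*Proof of Lemma 3.* We choose the field first and then solve for the density along rays.

For small $\rho$ there is a smooth $\lambda:[0,\infty)\to[-1/N,1]$ that equals $1$ on $[0,\rho]$, vanishes on $[1/2,\infty)$, and has integral zero. Choose also a smooth $\nu:[0,\infty)\to[0,2]$ that equals $1$ on $[0,1/2]$, has compact support in $[0,1)$, and satisfies
$$\int_0^1\nu=1,\qquad\int_0^1|1-\nu|\le\frac{2^{-N-1}}{N+1}.$$
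On $[0,\infty)^N$ define
$$D_0(x)=1+\sum_j\lambda(x_j)\in[0,N+1],\qquad D(x)=D_0(x)\prod_j\nu(x_j).$$
On $X$ define
$$\Psi_j(x)=\int_0^{x_j}(1-\lambda)+D_0(x)\prod_{i<j}\nu(x_i)\int_0^{x_j}(1-\nu).$$
For $x_j\le1/2$ the second term vanishes. For $x_j\ge1/2$ the first term equals $x_j$, the second is at most $1/4$ in absolute value, and $D_0$ does not depend on $x_j$. Hence $\Psi_j\ge0$, with $\Psi_j=0$ for $x_j\le\rho$, $\Psi_j\ge1/4$ for $x_j\ge1/2$, and $\Psi_j=1$ for $x_j=1$. A telescoping sum gives
$$\operatorname{div}\Psi=(N+1-D_0)+D_0\sum_j(1-\nu(x_j))\prod_{i<j}\nu(x_i)=N+1-D .$$

For $x\in X\setminus\{\mathbf 0\}$ let
$$g(x)=1+\int_1^\infty s^ND(sx)\,ds .$$
This function is smooth, at least $1$, and equal to $1$ on the faces $\{x_j=1\}$. Moreover
$$Lg=N+1+\int_1^\infty\frac{d}{ds}\big[s^{N+1}D(sx)\big]\,ds=N+1-D=\operatorname{div}\Psi .$$
On $[0,\rho]^N$ we have $D=N+1$. There $Lg=0$ and $g(x)\ge(\rho/\max_jx_j)^{N+1}$, so $g$ tends to infinity at the origin.

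To remove this singularity, take $K$ larger than the maximum of $g$ on $X\setminus[0,\rho/2)^N$. Let $\Theta$ be a smooth, concave, non-decreasing function on $[0,\infty)$ that is the identity on $[0,K]$ and is eventually constant. Then $g_0=\Theta\circ g$ is constant near the origin and extends to a positive smooth function on $X$.

Put $\pi=Lg_0-\operatorname{div}\Psi$. Outside $[0,\rho/2]^N$ we have $g_0=g$, so $\pi=0$. Inside, $x\cdot\nabla g=-(N+1)g$, so concavity gives
$$\pi=(N+1)\big(\Theta(g)-g\,\Theta'(g)\big)\ge0 .$$
By (2) and the divergence theorem,
$$R_{g_0}(u)=\sum_j\int_{\{x_j=1\}}u-\int u\operatorname{div}\Psi-\int\pi u=\int\Psi\cdot\nabla u-\int\pi u .$$
Dividing $g_0$, $\Psi$ and $\pi$ by $\int g_0$ completes the proof. $\square$

To obtain the example announced at the outset, take $\omega(r)=r\log(e/r)$ for $r\le1$ and $\omega(r)=1$ for $r>1$. Then $f$ is Hölder continuous of every order below one. Since $\omega(r)^2\le4r$, (7) gives $\omega(\delta_k)\le4t_k^2$, and so $|h(x)|\le C(1-x_1)^2$. Thus $f$ is differentiable on the face $x_1=1$ as well. It satisfies every assumption of DDT and KM except that its derivative be bounded.

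**Fifth**, we turn to arbitrary densities. For the densities of Theorem 2 the dual still has the right value. The next theorem shows that the value can be wrong only by being infinite.

**Theorem 3.** *For every $N$ and every density on $X$, either the dual is infeasible or its value is $V(b)$.*

*Proof of Theorem 3.* We use a gliding hump argument. Suppose the dual is feasible and its value exceeds $V(b)$. By (3), $V(b+1)<\infty$. By Lemma 2 there are $\sigma>0$ and $u_n\in F(b+1/n)$ with $R_f(u_n)\ge V(b)+2N\sigma$. By Lemma 1 and the compactness of $F(b)$, we may assume that $u_n\to u\in F(b)$ uniformly.

For fixed $t\in(0,1)$, the payments $T_{u_n}$ are uniformly bounded on $[0,1-t]^N$, as in (4). They converge almost everywhere to $T_u$. Hence $\liminf_n\int_{X_t}T_{u_n}f\ge2N\sigma$. So for each $t$ some index $j$ satisfies
$$\limsup_n\int_{\{x_j>1-t\}}T_{u_n}f\ge2\sigma. \tag{13}$$
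The left side is monotone in $t$, so a single $j$ works for all $t$.

We construct $v_k\in\mathcal U$ with
$$v_k\ge u,\qquad\|v_k-u\|<1,\qquad R_f(v_k)>(k-1)\sigma .$$
These functions lie in $F(b+1)$, which contradicts $V(b+1)<\infty$.

Start with $v_0=u$. Given $v_k$, choose $\eta,d>0$ with $\|v_k-u\|+2d<\eta<1-d$. Choose $t\in(0,1)$ with $\int_{\{x_j<1-t\}}T_{v_k}f>(k-1)\sigma$. By (13), choose $n$ with $\|u_n-u\|<d$ and $\int_{\{x_j>1-dt\}}T_{u_n}f>\sigma$. Put
$$\tilde u=u_n+\eta-\frac{1-x_j}{t},\qquad v_{k+1}=\max\{v_k,\tilde u\}.$$
Where $x_j\le1-t$ we have $\tilde u<u\le v_k$. In particular $v_{k+1}(\mathbf 0)=0$, so $v_{k+1}\in\mathcal U$. Where $x_j>1-dt$ we have $\tilde u>u+\eta-2d>v_k$, and there the payment is $T_{u_n}+1/t-\eta\ge T_{u_n}$. The remaining payments are non-negative, so $R_f(v_{k+1})>k\sigma$. Finally, $\tilde u\le u+d+\eta$ gives $\|v_{k+1}-u\|<1$. $\square$

**Lastly**, we make some remarks on scope and on related work.

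The infeasible case of Theorem 3 does occur. Testing (1) with $u=(x_j-1+t)_+/t$ shows that a feasible plan must satisfy $\|\gamma\|\ge(1-t)\Pr(x_j>1-t)/t$. Thus the dual is infeasible for $f(x)=-\log(1-x_1)$. This density lies in $L^p$ for every finite $p$, so no such condition can replace boundedness in Theorem 1.

The two bounds also determine how large an approximate certificate must be. Let $\omega(r)=r^\alpha$ with $0\le\alpha<1$, and let $\eta>0$ be small. For the density of Theorem 2, inequality (3) shows that a feasible plan of cost at most $V(b)+\eta$ has mass at least of order $\eta^{-(1-\alpha)/(3+\alpha)}$. For every density with modulus $C\omega$, Theorem 1 and the plans $\gamma_\varepsilon$ of Lemma 2 show that mass of this order suffices.

The threshold we have found concerns moduli of continuity. An individual rough density may well have a certificate, as it does by KM's theorem whenever $R_f$ is represented by a measure. The assumption $N\ge2$ is needed: with one good the second case in the proof of Theorem 1 never arises, and taking $t=\tau$ gives a certificate for every density bounded near $1$. We do not know whether Theorem 2 holds with independent valuations.

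Kolesnikov, Sandomirskiy, Tsyvinski, and Zimin (2022) write the dual in terms of a vector field of ironed virtual values. With one buyer this is the field $\Phi/f$ of part (e). Kolesnikov (2023) asks whether that dual always has a regular vector field as a solution. Part (e) gives a negative answer for one buyer once the density may be less than Lipschitz. It says nothing about continuously differentiable densities or about several buyers.

Some of our ingredients have precedents. Inequality (6) is an interpolation estimate of Landau–Kolmogorov type; Chazal, Cohen-Steiner, and Mérigot (2010) prove a version for convex functions of several variables. Lemma 3 combines integration along rays, as in Armstrong (1996), with the idea of working backward from virtual values to distributions, as in Haghpanah and Hartline (2015). Lahr, Niemeyer, and Pycia (2026) use fine perturbations of the density to make optimal menus large. The perturbations used here leave a simple mechanism optimal and remove its certificates.
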